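\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\dHV}{d_{\mathrm{HV}}}
\DeclareMathOperator{\im}{Im}

\title{Sharp Sobolev Bounds for the HV Metric\\ at Arbitrary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HV metric compares signed signals through horizontal and vertical deformations and serves as a misfit in full-waveform inversion. Neumann and Yang compared its Hessian with the $H^{-2}$ norm on band-limited perturbations, for smooth strictly monotone signals and a restricted range of the hyperparameters $(\kappa,\lambda,\varepsilon)$. We prove such a comparison for every square-integrable signal, all hyperparameters, and every norm $H^{-s}$ with $s\ge1$. It holds for the Hessian and also for the distance itself, on a ball whose radius is independent of the signal and of the bandwidth $N$. Up to factors depending only on $s$, we determine the best upper constant for each $N$ and, when $s\ge2$, the best lower constant for the distance that is valid for all $N$. The ratio of the upper to the lower constant is always at least of order $N^{2s}$, as it is for the $L^2$ norm. Thus no choice of signal or hyperparameters brings the HV misfit locally closer to $H^{-1}$ or $H^{-2}$ than least squares, beyond an absolute factor. We also determine the frequency response of the Hessian and show that it is nondecreasing up to an absolute factor. For smooth waveforms with critical points of finite order, both constants are given by explicit power laws.
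\end{abstract}

\noindent\textbf{Keywords:} HV metric, full waveform inversion, Hessian, negative Sobolev norms

\noindent\textbf{MSC Classification:} 46E35, 49N45, 49Q22, 86A15

\section{Introduction}

In a data-fitting approach to an inverse problem, one is given a forward map $F$ and a recorded signal $\rho$, and looks for a model $m$ that solves
\[
\min_m\ \mathcal D\bigl(F(m),\rho\bigr).
\]
The misfit $\mathcal D$ decides which parts of the residual $\theta=F(m)-\rho$ drive the iteration. In full-waveform inversion (FWI), the least-squares misfit weighs all frequencies equally and is prone to cycle skipping~\cite{VO}.

This difficulty led to the use of the quadratic Wasserstein distance $W_2$~\cite{EF}, whose local structure is well understood. Its linearization is a weighted $\dot H^{-1}$ norm~\cite{OV}, so it damps the high frequencies of the residual~\cite{ERY}. Loeper~\cite{Loeper} and Peyre~\cite{Peyre} proved inequalities that compare $W_2$ itself with $\dot H^{-1}$. However, $W_2$ is defined only for nonnegative data of equal mass.

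The HV metric $\dHV$ has no such restriction. It belongs to the geometry introduced by Miller and Younes~\cite{MY} and analyzed by Trouv\'e and Younes~\cite{TY}. Han, Slep\v cev and Yang~\cite{HSY} developed it for one-dimensional signals, and it was applied to FWI in~\cite{ZNY,NY}. The work closest to ours is that of Neumann and Yang~\cite{NY}. They obtained the Hessian of $\dHV^2$ from a perturbation ansatz. Their main theorem bounds it above and below by multiples of $\|\theta\|_{H^{-2}}^2$ for band-limited $\theta$, and they interpret this as a regime in which the HV metric is weaker than $W_2$.

That theorem leaves three questions open. First, it assumes that $\rho$ is smooth and strictly monotone and that $\kappa>\min\rho_x^2$, whereas waveforms oscillate and the inversions in~\cite{NY} use very small $\kappa$. Second, it concerns only the Hessian. Third, any two Sobolev norms are equivalent on a fixed frequency band, so the meaning of the comparison depends on the size of the best constants. It is known that $\dHV$ induces the $L^2$ topology~\cite[Thm.~2.16]{HSY}. This gives no rate, and it does not address hyperparameters that are tuned to the band.

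In this work we address all three questions. For every $\rho\in L^2(0,1)$, all hyperparameters, and every $\theta$ of bandwidth $N$ with $\|\theta\|_{L^2}^2\le\varepsilon$, we prove that
\begin{equation}\label{intro}
\frac{c}{1+\gamma_2}\,\|\theta\|_{H^{-2}}^2\ \le\ \dHV^2(\rho,\rho+\theta)\ \le\ C\,N^4\beta_N\,\|\theta\|_{H^{-2}}^2 .
\end{equation}
Here $c$ and $C$ are absolute, $\gamma_2$ is an explicit series in the cosine coefficients of $\rho$, and $\beta_N\le 2$ is computed from quadratic problems on intervals of length about $1/N$. The Hessian satisfies the same bounds with no condition on the size of $\theta$. For every signal and all hyperparameters, the upper constant in~\eqref{intro} is optimal up to an absolute factor. So is the lower one, among constants independent of $N$. Moreover, any two constants that can be used in~\eqref{intro} have a ratio of order at least $N^4$. The inequality of~\cite{NY} therefore holds in full generality, but it does not describe a low-pass regime.

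The main new ingredient is a Poincar\'e inequality whose constant does not depend on $\rho$. If two velocities approximately produce the perturbations $\cos\omega x$ and $\sin\omega x$ from the same real signal, then the signal can be eliminated from the two equations. The remaining relation forces the pair of velocities to oscillate at a frequency of order at least $\omega$.

Section~\ref{background} fixes notation and recalls the theorem of~\cite{NY}. Section~\ref{expansion} justifies the second-order expansion at every $L^2$ signal and proves the lower bound. Section~\ref{hessian} determines the frequency response and contains the main result, Theorem~\ref{main}. Section~\ref{application} evaluates the constants for smooth waveforms, and Section~\ref{conclusion} discusses what remains open.

\section{Background}\label{background}

Throughout, $\kappa,\varepsilon>0$ and $\lambda\ge0$, and $\rho\in L^2(0,1)$ is real-valued. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\|\cdot\|_J$ for that of $L^2(J)$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. \emph{In Sections~\ref{background}--\ref{hessian}, the implied constants depend only on the Sobolev order $s$, and they are absolute when no $s$ is involved.}

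\subsection{The HV Metric}

Let $V=H^2(0,1)\cap H_0^1(0,1)$. For an interval $J\subset[0,1]$, set
\[
a_J(v)=\int_J\kappa|v|^2+\lambda|v_x|^2+\varepsilon|v_{xx}|^2\,dx,\qquad a=a_{[0,1]},\qquad
\tau(\omega)=\kappa+\lambda\omega^2+\varepsilon\omega^4 .
\]
If $v\in V$ is real, then both $v$ and $v_x$ have a zero, and so
\begin{equation}\label{chain}
\|v\|\le\|v\|_\infty\le\|v_x\|\le\|v_x\|_\infty\le\|v_{xx}\|.
\end{equation}

An admissible path from $\rho_0$ to $\rho_1$ consists of real functions $f\in L^2((0,1)^2)\cap C([0,1];H^{-1}(0,1))$, $v\in L^2(0,1;V)$ and $z\in L^2((0,1)^2)$ such that $f(\cdot,0)=\rho_0$, $f(\cdot,1)=\rho_1$, and $f_t+vf_x=z$ weakly. The last condition means that
\begin{equation}\label{weak}
\int_0^1\rho_1\phi(\cdot,1)-\rho_0\phi(\cdot,0)\,dx=\int_0^1\!\!\int_0^1 f\phi_t+f(v\phi)_x+z\phi\,dx\,dt
\end{equation}
for all $\phi\in C^\infty([0,1]^2)$. The distance is defined by
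\[
2\dHV^2(\rho_0,\rho_1)=\inf\mathcal E,\qquad \mathcal E=\int_0^1 a(v(\cdot,t))+\|z(\cdot,t)\|^2\,dt,
\]
where the infimum runs over admissible paths.

We use two facts from~\cite[Sec.~2]{HSY}. The first is that $\dHV$ is a metric on $L^2(0,1)$. Put
\[
G(\theta)=2\dHV^2(\rho,\rho+\theta).
\]
Linear interpolation with $v=0$ and the triangle inequality give
\begin{equation}\label{lip}
G(\theta)\le\|\theta\|^2,\qquad \bigl|\sqrt{G(\theta)}-\sqrt{G(\theta')}\bigr|\le\|\theta-\theta'\|.
\end{equation}
The second fact is the representation along characteristics~\cite[Lem.~2.7 and Eq.~(21)]{HSY}. If $(f,v,z)$ is admissible and $\Phi_t$ is the flow of $v$, then
\begin{equation}\label{rep}
f(\Phi_t(x),t)=\rho_0(x)+\int_0^t z(\Phi_r(x),r)\,dr,\qquad
\Phi_t'(x)=\exp\int_0^t v_x(\Phi_r(x),r)\,dr,
\end{equation}
where the prime is the derivative in $x$. By continuity in time, the first identity holds in $L^2(0,1)$ for every $t$.

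\subsection{Band-Limited Perturbations}

Let $\hat\theta_k=\int_0^1\theta e^{-2\pi ikx}dx$. For an integer $N\ge1$, define
\[
E_N=\{\theta\text{ real}:\hat\theta_k=0\text{ for }|k|>N\},\qquad
\|\theta\|_{H^{\pm s}}^2=\sum_{k\in\mathbb Z}(1+4\pi^2k^2)^{\pm s}|\hat\theta_k|^2 .
\]
The Hessian operator of~\cite{NY} is
\begin{equation}\label{NYop}
I-B^{-1}=I-\rho_xL_\rho^{-1}\rho_x,\qquad L_\rho=\varepsilon\partial_x^4-\lambda\partial_x^2+\kappa+\rho_x^2,
\end{equation}
with the boundary conditions $v=v_{xx}=0$ for $L_\rho$. Theorem~4.1 of~\cite{NY} assumes that $\rho_x\in H^2$, that $0<m_0\le|\rho_x|\le M_0$, and that the spectrum of $\theta$ lies in $[-T,T]$. For $\kappa\in(m_0^2,\kappa_0)$, $\lambda\le\lambda_0$ and $\varepsilon\le\varepsilon_0$, with suitable thresholds, it states that
\begin{equation}\label{NYthm}
C_1\|\theta\|_{H^{-2}}^2\le\langle\theta,(I-B^{-1})\theta\rangle\le C_2\|\theta\|_{H^{-2}}^2
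\end{equation}
for some $C_1,C_2>0$. Corollary~4.1 of~\cite{NY} is the analogue for $H^{-1}$ in the limit $\varepsilon\to0$.

A nonzero function supported in $[0,1]$ cannot have a compactly supported Fourier transform on $\mathbb R$. We therefore read the spectral hypothesis in terms of Fourier series, as $\theta\in E_N$ with $T=2\pi N$. Sine series are considered in Proposition~\ref{sine}.

\section{The Second-Order Expansion of the HV Metric}\label{expansion}

To treat rough signals, we need a form of~\eqref{NYop} that does not contain $\rho_x$. For a closed interval $J\subset[0,1]$, let
\[
R(J)=\{w\in H^2(J): w\rho\in H^1(J),\ w=0\text{ on }J\cap\{0,1\}\},\qquad Dw=(w\rho)_x-w_x\rho,
\]
and let $R=R([0,1])$. If $\rho\in H^1$, then $R=V$ and $Dw=w\rho_x$. We allow complex-valued $w$. The product rule gives, for $w\in R(J)$ and $\psi\in H^2(J)$,
\begin{equation}\label{module}
\psi w\in R(J),\qquad D(\psi w)=\psi Dw,\qquad \bar w\,Dw=D(|w|^2)\ \text{ is real-valued}.
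\end{equation}
Define
\begin{equation}\label{Q}
Q(\theta)=\min_{v\in R}\ \bigl(a(v)+\|\theta+Dv\|^2\bigr).
\end{equation}
Up to normalization, this is the squared tangent norm of~\cite{TY} and~\cite[Sec.~2.2]{HSY}, and the space $R$ is taken from the latter. In the Hilbert space $(V,a)\times L^2$, the number $Q(\theta)$ is the squared distance from $(0,\theta)$ to the closed subspace $\{(v,-Dv):v\in R\}$. Hence the minimum exists, and $Q$ is a quadratic form with $0\le Q(\theta)\le\|\theta\|^2$. For real $\theta$ the minimizer is real, and $Q(\theta_1+i\theta_2)=Q(\theta_1)+Q(\theta_2)$ for real $\theta_1,\theta_2$.

We begin with an upper bound obtained, as in~\cite[Thm.~1]{Peyre}, by following a straight line.

\begin{lemma}\label{line}
For real $\theta\in C^1[0,1]$ and real $v\in R$,
\[
\sqrt{G(\theta)}\le\bigl(a(v)+\|\theta+Dv\|^2\bigr)^{1/2}+\|v\theta_x\|.
\]
\end{lemma}

\begin{proof}
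The continuous function $v\rho$ vanishes at $0$. Otherwise $|v(x)|\le x\|v_x\|_\infty$ would give $|\rho(x)|\ge c/x$ near $0$, contradicting $\rho\in L^2$. The same argument applies at $1$. Thus $\int\rho(v\phi)_x=-\int\phi\,Dv$ for all smooth $\phi$. It follows that $f=\rho+t\theta$, the stationary velocity $v$, and $z=\theta+Dv+tv\theta_x$ satisfy~\eqref{weak}. Minkowski's inequality bounds $\sqrt{\mathcal E}$ by the stated quantity.
\end{proof}

\begin{proposition}\label{limit}
For all real $\rho,\theta\in L^2(0,1)$,
\[
\dHV^2(\rho,\rho+h\theta)=\frac{h^2}{2}Q(\theta)+o(h^2)\qquad\text{as }h\to0 .
\]
If $\rho\in H^1(0,1)$, then $Q(\theta)=\langle\theta,(I-B^{-1})\theta\rangle$.
\end{proposition}

\begin{proof}
For $\theta\in C^1$, apply Lemma~\ref{line} to $h\theta$ and $hv$, where $v$ is the minimizer in~\eqref{Q}. This gives $\limsup h^{-2}G(h\theta)\le Q(\theta)$. The inequality extends to $\theta\in L^2$, since $|h|^{-1}\sqrt{G(h\,\cdot)}$ and $\sqrt Q$ are $1$-Lipschitz.

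For the converse, choose paths $(f^h,v^h,z^h)$ from $\rho$ to $\rho+h\theta$ with energy at most $G(h\theta)+|h|^3=O(h^2)$. Take a sequence $h\to0$ that realizes $\liminf h^{-2}G(h\theta)$. Along a subsequence, $(v^h/h,z^h/h)$ converges weakly in $L^2(0,1;V)\times L^2((0,1)^2)$ to some $(v,z)$.

By~\eqref{chain} and~\eqref{rep}, the flows $\Phi^h_t$ tend to the identity in $C^1$, uniformly in $t$. Approximating $\rho$ by continuous functions, we see that $\rho\circ(\Phi_t^h)^{-1}\to\rho$ in $L^2$, uniformly in $t$. Since $z^h\to0$ in $L^2$, formula~\eqref{rep} gives $f^h\to\rho$ strongly in $L^2((0,1)^2)$.

Now use a time-independent $\phi$ in~\eqref{weak}, divide by $h$, and pass to the limit. With $v_*=\int_0^1v\,dt$ and $z_*=\int_0^1z\,dt$, we obtain
\[
\int_0^1\theta\phi\,dx=\int_0^1\rho\,(v_*\phi)_x+z_*\phi\,dx .
\]
This says that $v_*\in R$ and $z_*=\theta+Dv_*$. By Jensen's inequality and weak lower semicontinuity,
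\[
Q(\theta)\le a(v_*)+\|z_*\|^2\le\liminf_{h\to0}h^{-2}G(h\theta).
\]

If $\rho\in H^1$, the minimizer in~\eqref{Q} is the weak solution of $L_\rho v=-\rho_x\theta$. The minimum is then $\|\theta\|^2-\langle\rho_x\theta,L_\rho^{-1}\rho_x\theta\rangle$.
\end{proof}

We call $Q$ the \emph{Hessian} at $\rho$, in the directional sense of Proposition~\ref{limit}.

We next prove a lower bound that needs no band limitation. Set $\mu=1$ if $1\le s<2$ and $\mu=2$ if $s\ge2$, and define
\begin{equation}\label{gamma}
\gamma_s=\sum_{k=1}^\infty\frac{(k\pi)^2\,\tilde\rho_k^{\,2}}{\kappa+\lambda(k\pi)^2+\varepsilon(k\pi)^{2\mu}},\qquad
\tilde\rho_k=\sqrt2\int_0^1\rho(x)\cos k\pi x\,dx .
\end{equation}
By Parseval's identity,
\begin{equation}\label{gammabound}
\gamma_s\le\frac{\|\rho\|^2}{\lambda+\varepsilon},\qquad\text{and}\qquad
\gamma_s\le\frac{\|\rho_x\|^2}{\kappa+\lambda+\varepsilon}\quad\text{if }\rho\in H^1 .
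\end{equation}
Expanding $U$ in a sine series and using the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{dual}
\gamma_s=\sup_{0\ne U\in V}\frac{\bigl|\int_0^1\rho\,U_x\,dx\bigr|^2}{\kappa\|U\|^2+\lambda\|U_x\|^2+\varepsilon\|\partial_x^\mu U\|^2}.
\end{equation}

\begin{proposition}\label{lower}
Let $s\ge1$ and let $\theta\in L^2(0,1)$ be real. Then $\|\theta\|_{H^{-s}}^2\lesssim(1+\gamma_s)Q(\theta)$. If $\|\theta\|^2\le\varepsilon$, then also $\|\theta\|_{H^{-s}}^2\lesssim(1+\gamma_s)G(\theta)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{limit}, it suffices to prove the second claim. We argue by duality along a path, as is done for $W_2$ in~\cite{Loeper}. Since $G(\theta)\le\varepsilon$, we need only consider paths with $\mathcal E\le2\varepsilon$. For these, $\int_0^1\|v_{xx}\|\,dt\le\sqrt2$. Then~\eqref{chain} and~\eqref{rep} give $\Phi_t'\asymp1$ and
\[
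\Phi_t''=\Phi_t'\int_0^tv_{xx}(\Phi_r,r)\,\Phi_r'\,dr,\qquad\|\Phi_t''\|\lesssim1 .
\]
Let $\phi$ be a real trigonometric polynomial with $\|\phi\|_{H^s}\le1$. For real $w\in V$ and integers $0\le\alpha\le\mu$, the chain rule, the product rule and~\eqref{chain} yield
\begin{equation}\label{stable}
\|\partial_x^\alpha(w\circ\Phi_t)\|\lesssim\|\partial_x^\alpha w\|,\qquad
\|\partial_x^\alpha(w\phi)\|\lesssim\|\partial_x^\alpha w\|.
\end{equation}
Consider the function
\[
U(x)=\int_x^{\Phi_1(x)}\phi(y)\,dy=\int_0^1v(\Phi_t(x),t)\,\phi(\Phi_t(x))\,dt,
\]
which belongs to $V$. By~\eqref{stable} and~\eqref{chain}, the denominator in~\eqref{dual} is $\lesssim\mathcal E$ for this $U$.

Let $Z=\int_0^1z(\Phi_t,t)\,dt$, so that $\|Z\|^2\lesssim\mathcal E$ and $(\rho+\theta)\circ\Phi_1=\rho+Z$. Since $U_x=\phi(\Phi_1)\Phi_1'-\phi$, a change of variables gives
\[
\int_0^1\theta\phi\,dx=\int_0^1\rho\,U_x\,dx+\int_0^1Z\,\phi(\Phi_1)\,\Phi_1'\,dx\lesssim(\sqrt{\gamma_s}+1)\sqrt{\mathcal E}.
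\]
We conclude by taking the supremum over $\phi$ and the infimum over paths.
\end{proof}

\section{Sharp Bounds for the Hessian Operator}\label{hessian}

In this section we reduce the behavior of $Q$ at frequency $n$ to problems on intervals of length about $1/n$. The form~\eqref{Q} is of $K$-functional type. Local descriptions of such quantities, uniform in the weight, were obtained by Shvartsman~\cite{Shv} for the sum of a first-order Sobolev space and a weighted Lebesgue space. We do not use his results.

\subsection{Localizing the Hessian Operator}

Fix an integer $n\ge1$. The \emph{cells} are the intervals
\[
J_j=\Bigl[\frac{j-1}{n},\frac{j+1}{n}\Bigr]\cap[0,1],\qquad j=0,\dots,n .
\]
Each has length $1/n$ or $2/n$, and almost every point of $[0,1]$ lies in exactly two of them. Put
\[
b_J(w)=\int_J\tau(n)|w|^2+\lambda|w_x|^2+\varepsilon|w_{xx}|^2\,dx,\qquad
[\psi]_J=\max_{\alpha=0,1,2}n^{-\alpha}\|\partial_x^\alpha\psi\|_{L^\infty(J)} .
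\]
Thus $b_J$ is $a_J$ with $\kappa$ raised to $\tau(n)$. On a cell $J$, the standard interpolation inequality reads $n^2\|w_x\|_J^2\lesssim n^4\|w\|_J^2+\|w_{xx}\|_J^2$. Together with the product rule, it gives
\begin{equation}\label{product}
b_J(\psi w)\lesssim[\psi]_J^2\,b_J(w).
\end{equation}
We define the cell energies and their maximum and normalized sum by
\begin{equation}\label{beta}
\beta_{n,j}=n\inf_{w\in R(J_j)}\bigl(b_{J_j}(w)+\|1+Dw\|_{J_j}^2\bigr),\qquad
\beta_n=\max_j\beta_{n,j},\qquad\bar\beta_n=\frac1n\sum_{j=0}^n\beta_{n,j}.
\end{equation}
Real and complex $w$ give the same infimum. We have $\bar\beta_n\le2\beta_n$, and the choice $w=0$ shows that $\beta_n\le2$. For $\rho\in H^1$, each $\beta_{n,j}$ is found by solving one linear fourth-order boundary value problem.

\begin{proposition}\label{glue}
For every real or complex $\theta\in C^2[0,1]$,
\[
Q(\theta)\le\inf_{v\in R}\bigl(b_{[0,1]}(v)+\|\theta+Dv\|^2\bigr)\lesssim\frac1n\sum_{j=0}^n\beta_{n,j}\,[\theta]_{J_j}^2 .
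\]
\end{proposition}

\begin{proof}
The first inequality holds because $a\le b_{[0,1]}$. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and let $\chi_j(x)=\chi(nx-j)$. Given $w_j\in R(J_j)$, extend $\chi_j\theta w_j$ by zero and set $v=\sum_j\chi_j\theta w_j$. By~\eqref{module}, $v\in R$ and
\[
\theta+Dv=\sum_j\chi_j\theta\,(1+Dw_j).
\]
At most two terms of either sum are nonzero at any point. Hence~\eqref{product} gives
\[
b_{[0,1]}(v)+\|\theta+Dv\|^2\lesssim\sum_j[\theta]_{J_j}^2\bigl(b_{J_j}(w_j)+\|1+Dw_j\|_{J_j}^2\bigr).
\]
It remains to take the infimum over each $w_j$.
\end{proof}

\subsection{A Poincar\'e Inequality Independent of the Signal}

To reverse Proposition~\ref{glue}, we must bound $b_J(v)$ by $a_J(v)$. This is false for general $v$. We show that it is true when $Dv$ nearly cancels a suitable complex perturbation. Call $g\in C([0,1];\mathbb C)$ \emph{nondegenerate} if $P=0$ is the only complex affine function with $\im(\bar Pg)\equiv0$. The \emph{profile} of a function $\theta$ on a cell $J=[x_0,x_0+|J|]$ is the function $y\mapsto\theta(x_0+|J|y)$ on $[0,1]$.

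\begin{lemma}\label{poincare}
Let $\mathcal K\subset C([0,1];\mathbb C)$ be a compact set of nondegenerate functions. There exist $\delta,C>0$, depending only on $\mathcal K$, with the following property. If the profile of $\theta$ on a cell $J$ belongs to $\mathcal K$, and $v\in R(J)$ satisfies $\|\theta+Dv\|_J^2\le\delta|J|$, then
\[
b_J(v)\le C\,a_J(v).
\]
\end{lemma}

\begin{proof}
The map $(P,g)\mapsto\|\im(\bar Pg)\|$ is continuous and positive on the compact set $\{P\text{ affine}:\|P\|_\infty=1\}\times\mathcal K$. So there is $A=A(\mathcal K)$ such that
\[
\|P\|_\infty\le A\|\im(\bar Pg)\|\quad\text{and}\quad\|g\|_\infty\le A
\]
for all affine $P$ and all $g\in\mathcal K$. Set $\delta=1/(4A^2)$.

Let $g$, $u$ and $\zeta$ be the profiles of $\theta$, $v$ and $\theta+Dv$. Then $\|\zeta\|\le\sqrt\delta$. By~\eqref{module}, $\bar vDv$ is real, and therefore
\begin{equation}\label{eliminate}
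\im(\bar ug)=\im(\bar u\zeta).
\end{equation}
The signal $\rho$ does not appear in this identity.

For $\alpha\in\{1,2\}$, let $P$ be the Taylor polynomial of $u$ at $0$ of degree $\alpha-1$. Then $\|u-P\|_\infty\le\|u^{(\alpha)}\|$, and~\eqref{eliminate} gives
\begin{align*}
\|u\|_\infty&\le\|u-P\|_\infty+A\|\im(\bar Pg)\|\\
&\le(1+A^2)\|u^{(\alpha)}\|+A\|\im(\bar u\zeta)\|
\le(1+A^2)\|u^{(\alpha)}\|+\tfrac12\|u\|_\infty .
\end{align*}
Thus $\|u\|\le2(1+A^2)\|u^{(\alpha)}\|$. Scaling back to $J$, we find $n^2\|v\|_J^2\le C\|v_x\|_J^2$ and $n^4\|v\|_J^2\le C\|v_{xx}\|_J^2$. The lemma follows, since $b_J(v)=a_J(v)+(\lambda n^2+\varepsilon n^4)\|v\|_J^2$.
\end{proof}

\begin{proposition}\label{demod}
Suppose that $\theta(x)=r(x)e^{i(\omega x+\varphi)}$ on the cell $J=J_j$, where $\varphi\in\mathbb R$, $n\le\omega\le2\pi n$, and $r\in C^2(J)$ is real with $r\ge\frac12$ and $[r]_J\le2$. Then
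\[
a_J(v)+\|\theta+Dv\|_J^2\gtrsim\beta_{n,j}/n\qquad\text{for all }v\in R(J).
\]
\end{proposition}

\begin{proof}
Let $\mathcal K$ consist of all $g(y)=r_0(y)e^{i(\nu y+\varphi_0)}$, where $\nu\in[1,4\pi]$, $\varphi_0\in[0,2\pi]$, and $r_0:[0,1]\to[\frac12,2]$ is $4$-Lipschitz. This set is compact by the Arzel\`a--Ascoli theorem, and it contains the profile of $\theta$. If $P$ is affine and $\im(\bar Pg)\equiv0$, then $\bar Pe^{2i(\nu y+\varphi_0)}=P$. Differentiating twice gives $\bar P'+i\nu\bar P=0$, which forces $P=0$. So Lemma~\ref{poincare} applies, with absolute constants.

Let $z=\theta+Dv$. If $\|z\|_J^2>\delta|J|$, the claim follows from $\beta_{n,j}\le2$. Otherwise $b_J(v)\lesssim a_J(v)$, and we take $w=v/\theta\in R(J)$. We have $[1/\theta]_J\lesssim1$, and $1+Dw=z/\theta$ by~\eqref{module}. Using~\eqref{product}, we get
\[
\beta_{n,j}/n\le b_J(w)+\|1+Dw\|_J^2\lesssim b_J(v)+\|z\|_J^2\lesssim a_J(v)+\|z\|_J^2 .\qedhere
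\]
\end{proof}

\subsection{Frequency Response of the Hessian Operator}

The Hessian is not a Fourier multiplier in general. The weight it gives to the frequency $\omega$ can still be measured by
\[
q(\omega)=Q(\cos\omega x)+Q(\sin\omega x)=Q(e^{i\omega x}).
\]
We compare $q$ with the cost of a \emph{constant} perturbation when $\kappa$ is replaced by $t>0$, namely
\[
\Lambda(t)=\min_{w\in R}\bigl(t\|w\|^2+\lambda\|w_x\|^2+\varepsilon\|w_{xx}\|^2+\|1+Dw\|^2\bigr).
\]

\begin{theorem}\label{response}
For every $\rho\in L^2(0,1)$, all hyperparameters, and all real $\omega\ge1$,
\[
q(\omega)\asymp\Lambda(\kappa+\lambda\omega^2+\varepsilon\omega^4),
\]
with absolute constants. Consequently, for $1\le\omega\le\omega'$,
\begin{equation}\label{monotone}
q(\omega)\ \lesssim\ q(\omega')\ \lesssim\ \frac{\tau(\omega')}{\tau(\omega)}\,q(\omega).
\end{equation}
\end{theorem}

\begin{proof}
Let $n=\lfloor\omega\rfloor$. Proposition~\ref{glue}, applied to $e^{i\omega x}$ and to $1$, gives $q(\omega)\lesssim\bar\beta_n$ and $\Lambda(\tau(n))\lesssim\bar\beta_n$. Summing Proposition~\ref{demod} with $r=1$ over the cells gives $q(\omega)\gtrsim\bar\beta_n$. Restricting the minimizer for $\Lambda(\tau(n))$ to each cell gives $\bar\beta_n\le2\Lambda(\tau(n))$. Hence $q(\omega)\asymp\Lambda(\tau(n))$.

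From the definition, $\Lambda(t)\le\Lambda(t')\le(t'/t)\Lambda(t)$ whenever $t\le t'$. Since $\tau(n)\le\tau(\omega)\le16\tau(n)$, both claims follow.
\end{proof}

The corresponding response of the squared $H^{-s}$ norm at $\omega=2\pi k$ decays like $\omega^{-2s}$. By~\eqref{monotone}, the response of the HV Hessian can never drop by more than an absolute factor.

\subsection{Optimal Comparison with Negative Sobolev Norms}

Let $\Psi$ stand for either $G$ or $Q$. The best constants in the comparison of $\Psi$ with $H^{-s}$ on $E_N$ are
\[
C_1^\Psi(N)=\inf\frac{\Psi(\theta)}{\|\theta\|_{H^{-s}}^2},\qquad
C_2^\Psi(N)=\sup\frac{\Psi(\theta)}{\|\theta\|_{H^{-s}}^2},
\]
both taken over $\theta\in E_N$ with $0<\|\theta\|^2\le\varepsilon$. For $\Psi=Q$ the size condition has no effect, and for $s=2$ these are the best constants in~\eqref{NYthm}. Proposition~\ref{limit} implies
\begin{equation}\label{order}
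C_1^G(N)\le C_1^Q(N)\le C_2^Q(N)\le C_2^G(N).
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{main}
Let $\rho\in L^2(0,1)$, $\kappa,\varepsilon>0$, $\lambda\ge0$, $s\ge1$ and $N\ge1$. Let $\gamma_s$, $\beta_N$ and $\bar\beta_N$ be given by~\eqref{gamma} and~\eqref{beta}. The following hold for $\Psi\in\{G,Q\}$, with implied constants depending only on $s$.
\begin{enumerate}
\item[(i)] $C_2^\Psi(N)\asymp N^{2s}\beta_N$.
\item[(ii)] $(1+\gamma_s)^{-1}\lesssim C_1^\Psi(N)\lesssim\bar\beta_N$.
\item[(iii)] If $s\ge2$, then $\inf_NC_1^G(N)\asymp(1+\gamma_s)^{-1}$. If in addition $\rho\in H^1(0,1)$, the same is true of $\inf_NC_1^Q(N)$.
\item[(iv)] $C_2^\Psi(N)/C_1^\Psi(N)\gtrsim N^{2s}$. More precisely, for every $\rho$ and every $N$,
\[
\inf_{\kappa,\lambda,\varepsilon}\ \frac{C_2^\Psi(N)}{C_1^\Psi(N)}\asymp N^{2s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the cells with $n=N$.

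\emph{Upper bound in (i).} Let $\theta\in E_N$ with $\|\theta\|^2\le\varepsilon$. On each cell $J$ we have $\|u\|_{L^\infty(J)}^2\lesssim N\|u\|_J^2+N^{-1}\|u_x\|_J^2$. We apply this to $\theta$, $\theta_x$ and $\theta_{xx}$, and use $\|\partial_x^\alpha\theta\|\le(2\pi N)^\alpha\|\theta\|$. This gives $N^{-1}\sum_j[\theta]_{J_j}^2\lesssim\|\theta\|^2$. In addition,
\[
\|\theta_x\|_\infty^2\le(2\pi N)^2(2N+1)\|\theta\|^2\lesssim\varepsilon N^4\le\tau(N),
\]
so $\|v\theta_x\|^2\lesssim b_{[0,1]}(v)$ for every $v\in R$. By Lemma~\ref{line} and Proposition~\ref{glue},
\[
G(\theta)\lesssim\inf_{v\in R}\bigl(b_{[0,1]}(v)+\|\theta+Dv\|^2\bigr)\lesssim\beta_N\|\theta\|^2\lesssim N^{2s}\beta_N\|\theta\|_{H^{-s}}^2 .
\]

\emph{Lower bound in (i).} Choose $j$ with $\beta_{N,j}=\beta_N$. Let $L=\lceil N/3\rceil$, $k_0=N-(L-1)/2$ and $y=x-j/N$. Consider the wave packet
\[
\theta(x)=\frac1L\sum_{k=N-L+1}^Ne^{2\pi iky}=r(x)\,e^{2\pi ik_0y},\qquad
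r(x)=\frac1L\sum_{k=N-L+1}^N\cos\bigl(2\pi(k-k_0)y\bigr).
\]
Here $|k-k_0|\le N/6$. On $J_j$ we have $|y|\le1/N$, so $r\ge\cos(\pi/3)=\frac12$ and $[r]_{J_j}\le(\pi/3)^2\le2$. Also $N\le2\pi k_0\le2\pi N$. Proposition~\ref{demod} therefore gives $Q(\theta)\gtrsim\beta_N/N$.

All frequencies of the packet satisfy $k\ge2N/3$, so $\|\theta\|_{H^{-s}}^2\lesssim N^{-2s-1}$. The real and imaginary parts of $\theta$ lie in $E_N$. Adding their contributions, we get
\[
\beta_N/N\lesssim Q(\theta)\le C_2^Q(N)\|\theta\|_{H^{-s}}^2\lesssim C_2^Q(N)N^{-2s-1}.
\]
In view of~\eqref{order}, this proves (i).

\emph{Proof of (ii).} The lower bound is Proposition~\ref{lower}. For the upper bound, $C_1^\Psi(N)\le Q(1)\lesssim\bar\beta_N$ by~\eqref{order} and Proposition~\ref{glue}.

\emph{Proof of (iii).} Let $c^\Psi=\inf_NC_1^\Psi(N)$. Fourier truncation does not increase the $L^2$ norm, and $\Psi$ is continuous on $L^2$. Hence $c^\Psi\|\theta\|_{H^{-s}}^2\le\Psi(\theta)$ for all real $\theta\in L^2$ with $\|\theta\|^2\le\varepsilon$. In particular, for these $\theta$,
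\begin{equation}\label{mean}
c^\Psi\Bigl(\int_0^1\theta\,dx\Bigr)^2\le\Psi(\theta).
\end{equation}
A constant $\theta$ gives $c^\Psi\le1$.

Let $v\in V$ be real, let $\Phi_h$ be its flow, and set $\theta_h=\rho\circ\Phi_h^{-1}-\rho$. Then $\|\theta_h\|\to0$ as $h\to0$. The path $f(\cdot,t)=\rho\circ\Phi_{ht}^{-1}$, with velocity $hv$ and $z=0$, satisfies~\eqref{weak}. This follows by differentiating $\int\rho\,\phi(\Phi_{ht},t)\,\Phi_{ht}'\,dx$ in $t$. Thus $G(\theta_h)\le h^2a(v)$, while
\[
\int_0^1\theta_h\,dx=\int_0^1\rho\,(\Phi_h'-1)\,dx=h\int_0^1\rho\,v_x\,dx+o(h).
\]
By~\eqref{mean}, $c^G(\int\rho v_x)^2\le a(v)$. If $\rho\in H^1$, the choice $\theta=-hv\rho_x$ gives the same inequality for $c^Q$, because $Q(\theta)\le h^2a(v)$ and $\int\theta=h\int\rho v_x$.

In both cases,~\eqref{dual} with $\mu=2$ yields $c^\Psi\gamma_s\le1$. Therefore $c^\Psi\le2/(1+\gamma_s)$. The reverse bound is contained in (ii).

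\emph{Proof of (iv).} By (i) and (ii),
\[
C_1^\Psi(N)\lesssim\bar\beta_N\le2\beta_N\lesssim N^{-2s}C_2^\Psi(N).
\]
The same two parts give $C_2^\Psi(N)/C_1^\Psi(N)\lesssim(1+\gamma_s)N^{2s}$. Finally, $\gamma_s\to0$ as $\kappa\to\infty$ with $\lambda$ and $\varepsilon$ fixed, by dominated convergence.
\end{proof}

\begin{remark}
The case $s=2$, $\Psi=Q$ contains~\eqref{NYthm} and removes all of its assumptions on $\rho$, $\kappa$, $\lambda$ and $\varepsilon$. The case $s=2$, $\Psi=G$ is~\eqref{intro}. The case $s=1$ contains~\cite[Cor.~4.1]{NY}, because $Q$ is monotone in $\varepsilon$ and the bounds $\gamma_1\le\|\rho_x\|^2/\kappa$ and $\beta_N\le2$ do not involve $\varepsilon$. For the squared $L^2$ norm, the ratio in (iv) equals $(1+4\pi^2N^2)^s$. Part (iv) says that the HV metric improves on this by at most a bounded factor, even when the signal and the hyperparameters are chosen depending on $N$.
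\end{remark}

\begin{remark}
The lower bound for $G$ requires some restriction on the size of $\theta$, as a construction from~\cite[Lem.~2.2]{HSY} shows. Take $\rho=0$, so that $\gamma_s=0$, and let $\theta$ be a constant $H>0$. Given $\eta\in(0,\frac12)$, choose $v\in V$ whose flow takes $\eta$ to $1-\eta$ in unit time. Raise the signal to height $H$ on $[0,\eta]$, transport it by $v$, and then raise it on $[1-\eta,1]$. This gives $\sqrt{G(H)}\le2H\sqrt\eta+\sqrt{a(v)}$. Hence $G(H)/H^2\to0$ as $H\to\infty$.
\end{remark}

Velocities vanish at the endpoints, while elements of $E_N$ need not. Our last result in this section shows that the obstruction in (iv) persists for sine series, which respect the boundary conditions.

\begin{proposition}\label{sine}
Let $s>0$. Suppose that $C_1,C_2>0$ satisfy
\[
C_1\sum_{k=1}^Nk^{-2s}\theta_k^2\le Q\Bigl(\sum_{k=1}^N\theta_k\sin k\pi x\Bigr)\le C_2\sum_{k=1}^Nk^{-2s}\theta_k^2
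\]
for all real $\theta_1,\dots,\theta_N$. Then $C_2/C_1\gtrsim N^{2s}$.
\end{proposition}

\begin{proof}
Since $C_2\ge C_1$, we may assume that $N\ge4$. For $1\le n\le N/2$, let $\Theta=\sin n\pi x+i\sin2n\pi x$. Its profiles on the cells of scale $n$ are among the four functions $\pm\sin\nu y+i\sin2\nu y$ with $\nu\in\{\pi,2\pi\}$. These are nondegenerate. Indeed, for $P=P_1+iP_2$ the equation $\im(\bar Pg)\equiv0$ gives $2P_1\cos\nu y=\pm P_2$. This identity extends to $\mathbb R$ by analyticity, so $P_2=0$ and then $P_1=0$.

Let $v$ be the minimizer for $Q(\Theta)$, let $z=\Theta+Dv$, and let $\delta$ be given by Lemma~\ref{poincare}. Let $S$ be the set of $j$ with $\|z\|_{J_j}^2\le\delta|J_j|$. For a real $\psi$ with $[\psi]_{[0,1]}\lesssim1$, set $w=\sum_{j\in S}\chi_j\psi v$. Lemma~\ref{poincare} and~\eqref{product} give $a(w)\lesssim a(v)$. Moreover,
\[
\psi\Theta+Dw=\psi\sum_{j\in S}\chi_jz+\psi\sum_{j\notin S}\chi_j\Theta,\qquad\sum_{j\notin S}|J_j|\le\frac2\delta\|z\|^2 .
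\]
Consequently $Q(\psi\sin n\pi x)\le Q(\psi\Theta)\lesssim Q(\Theta)\lesssim C_2n^{-2s}$.

Now let $k=\lfloor N/2\rfloor$. We apply this estimate with $n=k$ and $n=k-1$ to the two terms of
\[
\sin\pi x=\cos((k-1)\pi x)\sin(k\pi x)-\cos(k\pi x)\sin((k-1)\pi x).
\]
We obtain $C_1\le Q(\sin\pi x)\lesssim C_2N^{-2s}$.
\end{proof}

\section{Application to Smooth Waveforms}\label{application}

We now evaluate both constants for signals that satisfy
\begin{equation}\label{type}
\rho_x(x)=\sigma(x)\prod_{k=1}^K(x-x_k)^{p_k},\qquad\sigma\in H^2(0,1),\quad\min_{[0,1]}|\sigma|>0 .
\end{equation}
Here the points $x_k\in[0,1]$ are distinct and the $p_k$ are positive integers. The case $K=0$ is the class considered in~\cite[Thm.~4.1]{NY}. The general case includes every nonconstant function that is real analytic on $[0,1]$, such as a Ricker wavelet. Let $p=\max_kp_k$, with $p=0$ if $K=0$. Define the length
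\[
\ell=\max\bigl\{\kappa^{\frac1{2p}},\ \lambda^{\frac1{2p+2}},\ \varepsilon^{\frac1{2p+4}}\bigr\},
\]
where the first entry is omitted if $p=0$. \emph{In this section the implied constants may depend on $\rho$ and $s$, but not on $N,\kappa,\lambda,\varepsilon$.}

\begin{theorem}\label{explicit}
Assume~\eqref{type}, and let $s\ge1$ and $N\ge1+\sum_kp_k$. Then, for all hyperparameters and for $\Psi\in\{G,Q\}$,
\[
C_1^\Psi(N)\asymp\min\{1,\kappa+\lambda+\varepsilon\},\qquad
C_2^\Psi(N)\asymp N^{2s}\min\{1,\kappa+N\ell\}.
\]
\end{theorem}

\begin{proof}
The lower bound on $C_1^\Psi$ follows from Theorem~\ref{main}(ii) and~\eqref{gammabound}. For the upper bound, take
\[
\theta=\sin^2(\pi x)\prod_k\sin^{2p_k}\bigl(\pi(x-x_k)\bigr)\in E_N .
\]
Then $v=-\theta/\rho_x$ is a fixed element of $V$. Hence $Q(\theta)\le\min\{\|\theta\|^2,a(v)\}\lesssim\min\{1,\kappa+\lambda+\varepsilon\}$. By Theorem~\ref{main}(i), it remains to prove that $\beta_N\asymp\min\{1,\kappa+N\ell\}$.

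\emph{Upper bound on $\beta_N$.} Since $\beta_N\le2$, we may assume that $N\ell\le1$. Let $d(x)$ be the distance from $x$ to $\{0,1,x_1,\dots,x_K\}$. Choose a smooth cutoff $0\le\eta\le1$ with $\eta=0$ where $d\le\ell$, $\eta=1$ where $d\ge2\ell$, and $|\partial_x^\alpha\eta|\lesssim\ell^{-\alpha}$ for $\alpha=1,2$. The function $w=-\eta/\rho_x$, taken to be zero where $d\le\ell$, belongs to $V$ and satisfies
\[
|w|\lesssim d^{-p},\qquad|w_x|\lesssim d^{-p-1},\qquad|w_{xx}|\lesssim d^{-p-2}+|\sigma_{xx}|\,d^{-p}.
\]
Therefore
\[
\|1+w\rho_x\|^2+\lambda\|w_x\|^2+\varepsilon\|w_{xx}\|^2\lesssim\ell+\lambda\ell^{-2p-1}+\varepsilon\ell^{-2p-3}\lesssim\ell .
\]
If $p\ge1$, then $\tau(N)\le3\ell^{2p}$ and $\|w\|^2\lesssim\ell^{1-2p}$. If $p=0$, then $\tau(N)\le\kappa+2N\ell$ and $\|w\|_J^2\lesssim1/N$ on each cell $J$. In both cases, using $w$ in~\eqref{beta} gives $\beta_N\lesssim\kappa+N\ell$.

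\emph{Lower bound on $\beta_N$.} The pointwise inequality $\kappa w^2+(1+w\rho_x)^2\ge\kappa/(\kappa+\rho_x^2)$ gives $\beta_N\gtrsim\min\{1,\kappa\}$. We show that also $\beta_N\gtrsim\min\{1,N\ell\}$.

Let $x_*$ be a zero of $\rho_x$ of order $p$, or let $x_*=0$ if $p=0$. After reflecting the interval if necessary, we may assume that $x_*<1$. Write $\rho_x(x_*+y)=y^pg(y)$, where $g$ is continuous and $g(0)\ne0$. Let $h=h_0\min\{\ell,1/N\}$, where $h_0\in(0,1-x_*)$ is a small constant depending only on $\rho$. The interval $[x_*,x_*+h]$ lies in some cell $J$.

For a real $w\in R(J)$, set $W(y)=h^pw(x_*+hy)$ and $\zeta(y)=1+y^pg(hy)W(y)$. Then
\begin{align*}
b_J(w)+\|1+w\rho_x\|_J^2
&\ge h\Bigl(\frac{\kappa}{h^{2p}}\|W\|^2+\frac{\lambda}{h^{2p+2}}\|W'\|^2+\frac{\varepsilon}{h^{2p+4}}\|W''\|^2+\|\zeta\|^2\Bigr)\\
&\ge h\bigl(\|W^{(\alpha)}\|^2+\|\zeta\|^2\bigr)
\end{align*}
for some $\alpha\in\{0,1,2\}$, because $h\le\ell$.

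Fix a polynomial $\psi$ with $\int_0^1\psi=1$ and $\int_0^1y^{p+1}\psi=0$, and also with $\int_0^1y^p\psi=0$ if $p\ge1$. If $p=0$, then $W(0)=0$. In either case, subtracting $W(0)$ or $W(0)+W'(0)y$ from $W$ does not change $\int_0^1y^pW\psi$. Hence $|\int_0^1y^pW\psi|\lesssim\|W^{(\alpha)}\|$ for each $\alpha\in\{0,1,2\}$. For $h_0$ small enough,
\[
\frac1{2|g(0)|}\le\Bigl|\int_0^1\frac{\psi(y)}{g(hy)}\,dy\Bigr|
=\Bigl|\int_0^1\frac{\zeta\psi}{g(hy)}\,dy-\int_0^1y^pW\psi\,dy\Bigr|
\lesssim\|\zeta\|+\|W^{(\alpha)}\|.
\]
It follows that $\beta_N\gtrsim Nh\asymp\min\{1,N\ell\}$.
\end{proof}

Three regimes illustrate these results.
\begin{enumerate}
\item \textbf{Monotone signals with $\kappa\ge\min\rho_x^2$.} Here $C_1^\Psi\asymp1$ and $C_2^\Psi\asymp N^{2s}$ for all $\lambda$ and $\varepsilon$. The same holds, with constants depending also on $m_0$, throughout the range $\kappa>m_0^2$ of~\eqref{NYthm}. These are the orders that one finds for the $L^2$ norm.

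\item \textbf{Small hyperparameters.} Suppose that $\rho$ has critical points and that all are nondegenerate, so that $p=1$. For $\kappa=\lambda=\varepsilon=t\le1$, we get
\[
C_2^\Psi/C_1^\Psi\asymp N^{2s}\,t^{-1}\min\{1,Nt^{1/6}\}.
\]
For $p=0$, the exponent $1/6$ becomes $1/4$. In both cases the ratio diverges as $t\to0$, even on a fixed band.

\item \textbf{Traces with a quiet interval.} Let $\rho\in L^2$ be constant on some cell, as happens before a first arrival. Then $Dw=0$ on that cell, so $\beta_N\ge1$. By Theorem~\ref{main}, $C_2^\Psi\asymp N^{2s}$ for all hyperparameters.
\end{enumerate}

\section{Conclusion}\label{conclusion}

The comparison of the HV metric with negative Sobolev norms holds at every square-integrable signal and for all hyperparameters, both for the Hessian and for the distance on a ball of radius $\sqrt\varepsilon$. Its constants are always separated by a factor of order at least $N^{2s}$, and the frequency response of the Hessian is nondecreasing up to an absolute factor. In these two senses, the HV metric has no local $H^{-1}$ or $H^{-2}$ regime.

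This is compatible with the gains in FWI reported in~\cite{NY,ZNY}. By~\eqref{Q}, a perturbation $-v\rho_x$ caused by a smooth time warp costs at most $a(v)$, however fast $\rho$ oscillates. The discount that the Hessian gives to a residual is thus governed by how well a smooth warp explains it.

Some questions remain. For a fixed $N$ and a signal outside the class~\eqref{type}, we have only the two-sided estimate of Theorem~\ref{main}(ii) for the lower constant. We have not shown that $(1+\gamma_s)^{-1}$ is optimal for $1\le s<2$. Finally, it would be useful to have an analogue of Theorem~\ref{response} for the Hessian at two distinct signals, since this is the situation in the early iterations of an inversion.

\end{document}
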